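# Global Iteration Bounds for the Orthonormalized NIC Algorithm from a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—The novel information criterion (NIC) was introduced to make subspace learning fast and insensitive to the scale of the covariance matrix. This paper proves global iteration bounds for the NIC algorithm, orthonormalized after each step, with arbitrary gains between 3/4 and 5/4. From a random start in dimension $n$, with probability $1-\delta$, it finds the $r$-dimensional principal subspace to accuracy $\varepsilon$ in $O(\gamma^{-1}[r\log(n/\gamma\delta)+\log(1/\varepsilon)])$ steps, where $\gamma$ is the relative eigenvalue gap. Without any gap, it finds the $r$ leading eigenvalues to relative accuracy $\varepsilon$ in $O(r^3/\varepsilon)$ steps, up to logarithms. Neither bound depends on the condition number, and no noise is injected. The proof rests on a quadratic form that is monotone along the adjoint iteration. This form shows that the randomness of the initial point keeps every later iterate away from the saddle points.**

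***Index Terms*—Global convergence, iteration complexity, novel information criterion, random initialization, saddle points.**

## I. INTRODUCTION

THE global behavior of the Oja flow for principal subspace analysis is understood in detail [3], [4]. Its column space, like that of the power method, is transported by a linear map. Convergence is therefore decided by a rank condition on the initial point, and the time needed from a random start can be read off from an explicit solution.

Miao and Hua [1] proposed the NIC as a faster alternative to quadratic criteria. Liu, Yan, Sreeram, and Teo [2] analyzed its gradient flow. They proved that solutions exist for all time, and that a solution approaching the principal subspace converges to a point, exponentially in its final phase. They left the convergence rate and the convergence domain open, and conjectured that the domain is given by the same rank condition as for the Oja flow. Behind both questions is a practical one: how many steps does the algorithm need when nothing is known about the solution?

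Earlier results do not answer this. Hua and Chen [5] posed global convergence of the NIC recursion at a fixed gain as an open problem. After a change of variables, that recursion is scaled gradient descent [6]. When the rank of the covariance exceeds $r$, the analysis in [7] gives orthonormality of the weights but not optimality. With orthonormalization, the recursion is a preconditioned subspace iteration. The sharp estimates for such iterations [8] describe progress toward the next eigenvalue, but do not bound the time needed to pass it. The weaker starting condition in [9] concerns a single vector. Treating the damping as an error in the power method [10] requires errors that shrink like $n^{-1/2}$.

General nonconvex theory does not answer it either. Gradient methods with small steps avoid strict saddles almost surely [11], but may need exponentially many steps from a random start [12]. The standard remedy is to add noise [13]. For a simple spectrum, the NIC has $\binom nr-1$ nonoptimal stationary subspaces, and we shall see that the algorithm does not preserve the rank condition.

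This paper shows that no noise is needed. For gains in a fixed interval around one, the orthonormalized algorithm converges in a number of steps that is logarithmic in $n$, linear in $r$, nearly linear in $1/\gamma$, and free of the condition number (Theorem 4.1). A second bound holds for every covariance matrix, with no gap assumption (Theorem 4.2). To our knowledge, these are the first such bounds for $r\ge2$ and a fixed gain different from one.

Three known ideas enter the proof: monotone quadratic forms from hyperbolic dynamics [14], [15], least-squares solutions of the linearized equation [16], and integration by parts as in Malliavin calculus [17]. What is new is the particular form in Lemma 3.2, and its use to control all saddle points at once.

Section II states the problem. Section III proves the estimate that excludes stalling near saddles, and Section IV derives the convergence theorems. Section V discusses their scope. Standard facts are collected in the Appendix.

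## II. PRELIMINARIES

### A. Notations

| | |
|---|---|
| $\langle X,Y\rangle$, $\lvert X\rvert$ | Euclidean or Frobenius inner product and norm. |
| $\lVert X\rVert$, $\sigma_{\min}(X)$ | Operator norm and smallest singular value. |
| $A\succeq B$ | $A-B$ is positive semidefinite. |
| $\mathcal G$ | Manifold of $n\times n$ orthogonal projectors of rank $r$. |
| $\pi_P(X)$ | The matrix $(I-P)XP$. |
| $T_P$ | Range of $\pi_P$, the tangent space of $\mathcal G$ at $P$. |
| $\mathcal A^*$ | Adjoint of a linear map $\mathcal A$. |
| $C$ | A positive absolute constant, which may change from line to line. |

A curve $P(t)$ in $\mathcal G$ is said to have velocity $X\in T_P$ if $\dot P=X+X^{\mathrm T}$.

### B. Problem Formulation

Let $R$ be a covariance matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$, and let $1\le r<n$. Singular $R$ is treated in Remark 4.1. The criterion is

$$J_{\rm NIC}(W)=\tfrac12\left[\operatorname{tr}(W^{\mathrm T}W)-\log\det(W^{\mathrm T}RW)\right],\qquad W\in\mathbb R^{n\times r}.$$

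Its gradient flow $\dot W=RW(W^{\mathrm T}RW)^{-1}-W$ preserves the identity $W^{\mathrm T}W=I$. We study the discretization that preserves it too:

$$\begin{aligned}\widetilde W_{k+1}&=(1-\eta_k)W_k+\eta_kRW_k(W_k^{\mathrm T}RW_k)^{-1},\\ W_{k+1}&=\widetilde W_{k+1}(\widetilde W_{k+1}^{\mathrm T}\widetilde W_{k+1})^{-1/2}.\end{aligned}\tag{1}$$

Throughout, the gains are arbitrary deterministic numbers satisfying

$$3/4\le\eta_k\le5/4.\tag{2}$$

In probabilistic statements, $W_0$ is an orthonormalized standard Gaussian matrix. The problem is invariant under orthogonal changes of coordinates, so we take $R$ diagonal, with eigenvectors $e_1,\dots,e_n$. Put $U_p=[e_1,\dots,e_p]$.

For a single step, write

$$b=\eta,\quad a=1-\eta,\quad P=WW^{\mathrm T},\quad G=W^{\mathrm T}RW,\quad B=bI+aP.$$

Since $PRWG^{-1}=W$, we have $\widetilde W=BRWG^{-1}$. The projectors $P_k=W_kW_k^{\mathrm T}$ therefore obey

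$$P_{k+1}=F_{\eta_k}(P_k),\qquad \operatorname{range}F_\eta(P)=BR\operatorname{range}P.\tag{3}$$

Each $F_\eta$ is a smooth map of $\mathcal G$, and $P_0$ is uniformly distributed.

The same subspaces arise, without any orthonormalization, from

$$W_{k+1}=(1-\eta_k)W_k+\eta_kRW_k(W_k^{\mathrm T}RW_k)^{-1}W_k^{\mathrm T}W_k.$$

This is the relaxed form of Roweis's EM algorithm [18]. It is also gradient descent, preconditioned by $W^{\mathrm T}W$, on the mutual information criterion discussed in [2]. Our results on subspaces apply to it as well.

For $\eta=1$, (3) is the power method. For other gains the usual argument breaks down. Take $R=\operatorname{diag}(4,3,2,1)$, and let $W$ have columns $(0,0,1,1)^{\mathrm T}/\sqrt2$ and $(1,1,1,-1)^{\mathrm T}/2$. Then $U_2^{\mathrm T}W$ is singular, whereas

$$\det(U_2^{\mathrm T}\widetilde W)=\tfrac14\eta(1-\eta)(G^{-1})_{21}\ne0.$$

Thus the rank of $U_r^{\mathrm T}W_k$ is not an invariant.

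## III. SENSITIVITY ANALYSIS OF THE ITERATION

The distribution of $P_k$ becomes extremely concentrated as $k$ grows. This section shows that it does not concentrate in the unstable directions of a saddle.

Define self-adjoint operators and a quadratic form on $\mathbb R^{n\times n}$ by

$$(\mathcal QX)_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}X_{ij},\qquad \mathcal Q_\pm=\tfrac12(I\pm\mathcal Q),\qquad q(X)=\langle X,\mathcal QX\rangle.$$

All three operators have norm at most one, and

$$R(\mathcal Q_-\Omega)R^{-1}=\mathcal Q_+\Omega.\tag{4}$$

For any $P,P'\in\mathcal G$, define $\mathcal T=\mathcal T_\eta(P,P')$ by

$$\mathcal T\Omega=\pi_{P'}\!\left(B(\mathcal Q_+\Omega)B^{-1}+a(X+X^{\mathrm T})B^{-1}\right),\qquad X=\pi_P(\mathcal Q_-\Omega).\tag{5}$$

Here $B^{-1}=P+b^{-1}(I-P)$. Consequently, $\mathcal T$ and its first derivatives in $P,P'$ are bounded by absolute constants. The next lemma describes the derivative of (3) through these bounded operators, which is how the condition number is eliminated.

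*Lemma 3.1:* If $P'=F_\eta(P)$, then

$$DF_\eta(P)\,\pi_P(\mathcal Q_-\Omega)=\mathcal T\Omega\quad\text{for every }\Omega\in\mathbb R^{n\times n}.$$

*Proof:* Let $P(t)$ project onto $\exp(t\mathcal Q_-\Omega)\operatorname{range}P$. Its initial velocity is the matrix $X$ in (5). By (4), $F_\eta(P(t))$ projects onto

$$(bI+aP(t))\exp(t\mathcal Q_+\Omega)B^{-1}\operatorname{range}P'.$$

Differentiate at $t=0$, using Appendix A. □

*Lemma 3.2:* Let $P,P'\in\mathcal G$ be arbitrary. For $Y\in T_P$ and $Y'\in T_{P'}$, put $\Phi=\mathcal Q_-Y-\mathcal T^*Y'$. Then

$$q(Y)-q(Y')\ge\tfrac1{45}|Y-Y'|^2-48|\Phi|^2.\tag{6}$$

*Proof:* Decompose both matrices into blocks with respect to $P$:

$$Y'=Z+bD-b^2M,\qquad Y=Z+bH-abM^{\mathrm T}.$$

Here $Z=(I-P)Y'P$, the matrix $D$ is block diagonal, and $-b^2M=PY'(I-P)$. The second equation defines $H\in T_P$. The matrices $H,D,M$ are mutually orthogonal, and $M^{\mathrm T}\in T_P$.

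From (5),

$$\begin{aligned}\mathcal T^*Y'&=\mathcal Q_+(BY'B^{-1})+a\mathcal Q_-\pi_P(Y'B^{-1}+B^{-1}Y'^{\mathrm T})\\&=b\mathcal Q_+(Z+D-M)+a\mathcal Q_-(Z-bM^{\mathrm T}).\end{aligned}$$

Hence $\Phi=b\mathcal Q_-(Z+H)-b\mathcal Q_+(Z+D-M)$, that is,

$$\mathcal Q(2Z+H+D-M)=H-D+M-2\Phi/b.\tag{7}$$

Set

$$A_1=H-D+bM-aM^{\mathrm T},\qquad A_2=H+D-(1+b)M+bM^{\mathrm T}.$$

Then $Y-Y'=bA_1$ and $Y+Y'=2Z+H+D-M-aA_2$. By (7),

$$q(Y)-q(Y')=b\Gamma-2\langle A_1,\Phi\rangle,\qquad \Gamma=\langle A_1,H-D+M\rangle-a\langle A_1,\mathcal QA_2\rangle.$$

Orthogonality of the blocks gives

$$\begin{aligned}\langle A_1,H-D+M\rangle&=|H|^2+|D|^2+b|M|^2-a\langle H,M^{\mathrm T}\rangle,\\ \tfrac12(|A_1|^2+|A_2|^2)&=|H|^2+|D|^2+(1+2b^2)|M|^2+(b-a)\langle H,M^{\mathrm T}\rangle.\end{aligned}$$

Since $\|\mathcal Q\|\le1$, $\Gamma$ is at least the first expression minus $|a|$ times the second. On the interval (2),

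$$1-|a|\ge\tfrac34,\qquad b-|a|(1+2b^2)\ge\tfrac7{32},\qquad \bigl|a+|a|(b-a)\bigr|\le\tfrac38.$$

Indeed, the middle expression increases up to $b=1$, then decreases, and equals $7/32$ at both endpoints. The last equals $2ab$ if $a\ge0$ and $2a^2$ otherwise. Using $\frac38|H||M|\le\frac38|H|^2+\frac3{32}|M|^2$, we obtain

$$\Gamma\ge\tfrac18|H-D+M|^2\ge\tfrac1{18}|A_1|^2.$$

The last step holds because $A_1=H-D+M-a(M+M^{\mathrm T})$ has norm at most $\frac32|H-D+M|$. Therefore

$$q(Y)-q(Y')\ge\frac b{36}|A_1|^2-\frac{36}b|\Phi|^2,$$

which implies (6). □

*Definition 3.1:* A projector $P$ is *$(\alpha,\tau)$-stalled* if there is a matrix $E$ with $|E|\le1$ such that

i) $E_{ij}=0$ whenever $|P_{ij}|>\alpha$;

ii) $q(\pi_P(E+E^{\mathrm T}))\ge\tau$.

For example, suppose $P$ is diagonal, contains $e_j$, and omits $e_i$, where $\lambda_i>\lambda_j$. Then $E=e_ie_j^{\mathrm T}$ shows that $P$ is stalled with $\alpha=0$ and $\tau=(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$.

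*Theorem 3.1:* For all $K\ge1$ and $\alpha,\tau>0$,

$$\Pr\{P_K\text{ is }(\alpha,\tau)\text{-stalled}\}\le Cn^4K^5\alpha/\tau.\tag{8}$$

*Proof:* *Step 1: Solutions of the linearized equation.* For the moment, let $(P_0,\dots,P_K)$ be an arbitrary point of $\mathcal G^{K+1}$, not necessarily an orbit. Write $\mathcal T_k=\mathcal T_{\eta_k}(P_k,P_{k+1})$. For a sequence of $n\times n$ matrices $\omega=(\Omega_0,\dots,\Omega_{K-1})$, define

$$(\mathcal L\omega)_k=\pi_{P_k}(\mathcal Q_-\Omega_k)-\mathcal T_{k-1}\Omega_{k-1}\quad(1\le k<K),\qquad \mathcal E\omega=\mathcal T_{K-1}\Omega_{K-1}.$$

The range of $\mathcal L$ lies in $\mathcal Y=T_{P_1}\oplus\cdots\oplus T_{P_{K-1}}$.

Take $y=(Y_1,\dots,Y_{K-1})\in\mathcal Y$ and $\Xi\in T_{P_K}$, and set $Y_0=0$, $Y_K=\Xi$. Component $k$ of $\mathcal L^*y-\mathcal E^*\Xi$ is $\mathcal Q_-Y_k-\mathcal T_k^*Y_{k+1}$. Summing (6) gives

$$48|\mathcal L^*y-\mathcal E^*\Xi|^2\ge q(\Xi)+\frac1{45}\sum_{k=0}^{K-1}|Y_k-Y_{k+1}|^2.\tag{9}$$

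Because $Y_0=0$, the sum is at least $|y|^2/K^2$. Taking $\Xi=0$ shows that $|y|\le CK|\mathcal L^*y|$ on $\mathcal Y$.

Let $\pi_{\mathcal Y}$ be the orthogonal projector onto $\mathcal Y$. On the fixed space $(\mathbb R^{n\times n})^{K-1}$, the operator $\mathcal S=\mathcal L\mathcal L^*+I-\pi_{\mathcal Y}$ thus satisfies $\|\mathcal S^{-1}\|\le CK^2$. The orthogonal projector onto $\ker\mathcal L$ is

$$\mathcal N=I-\mathcal L^*\mathcal S^{-1}\mathcal L,$$

with $\mathcal N=I$ if $K=1$. It is smooth on $\mathcal G^{K+1}$, and its derivative with respect to any one $P_l$ has norm at most $CK^4$. Minimizing the left side of (9) over $y$ also gives

$$|\mathcal N\mathcal E^*\Xi|^2\ge q(\Xi)/48.\tag{10}$$

*Step 2: A vector field on the initial points.* Fix indices $i,j$. The gradient of the function $P\mapsto P_{ij}$ at $P_K$ is $\Xi^{ij}=\pi_{P_K}(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})$. Put

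$$\omega^{ij}=\mathcal N\mathcal E^*\Xi^{ij}=(\Omega_0,\dots,\Omega_{K-1}),\qquad \tilde v(P_0,\dots,P_K)=\pi_{P_0}(\mathcal Q_-\Omega_0).$$

Then $|\omega^{ij}|\le C$, and every partial derivative $\partial_l\omega^{ij}$ with respect to $P_l$ has norm at most $CK^4$.

Now substitute the orbit $P_k=F^{(k)}(P_0)$, where $F^{(k)}$ is the composition of the first $k$ steps. This turns $\tilde v$ into a smooth vector field $v$ on $\mathcal G$. Lemma 3.1 and induction show that along an orbit, for $1\le l\le K$ and any sequence $\zeta=(Z_0,\dots,Z_{K-1})$,

$$(\mathcal L\zeta)_k=0\text{ for all }k<l\quad\Longrightarrow\quad DF^{(l)}\pi_{P_0}(\mathcal Q_-Z_0)=\mathcal T_{l-1}Z_{l-1}.\tag{11}$$

In particular, the function $f(P_0)=(P_K)_{ij}$ satisfies

$$df(v)=\langle\Xi^{ij},\mathcal E\omega^{ij}\rangle=|\omega^{ij}|^2.\tag{12}$$

*Step 3: Its divergence.* By the chain rule and cyclicity of the trace,

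$$\operatorname{div}v=\operatorname{div}_0\tilde v+\sum_{l=1}^K\operatorname{tr}\left(DF^{(l)}\circ\partial_l\tilde v\right).$$

Here $\operatorname{div}_0$ is taken with $P_1,\dots,P_K$ fixed, and is at most $Cn^2K^4$ in absolute value.

Although $DF^{(l)}$ may be very large, the composition in the sum is not. The identity $(\mathcal L\omega^{ij})_k=0$ holds on all of $\mathcal G^{K+1}$, and its coefficients involve only $P_{k-1}$ and $P_k$. Differentiate it with respect to $P_l$ in a direction $X\in T_{P_l}$. This shows that $\zeta=\partial_l\omega^{ij}[X]$ satisfies the hypothesis of (11). Hence

$$\bigl|DF^{(l)}\partial_l\tilde v[X]\bigr|=|\mathcal T_{l-1}Z_{l-1}|\le CK^4|X|.$$

Since $\dim\mathcal G\le n^2$, it follows that $|\operatorname{div}v|\le Cn^2K^5$.

*Step 4: Integration by parts.* Let $h(s)=\alpha\arctan(s/\alpha)$. Then $|h|\le2\alpha$, $h'\ge0$, and $h'\ge1/2$ on $[-\alpha,\alpha]$. By (12) and the divergence theorem,

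$$\mathbb E\left[\mathbf 1_{\{|f|\le\alpha\}}|\omega^{ij}|^2\right]\le2\,\mathbb E[h'(f)\,df(v)]=-2\,\mathbb E[h(f)\operatorname{div}v]\le Cn^2K^5\alpha.$$

Suppose $P_K$ is stalled, with $E$ as in Definition 3.1. Then $\pi_{P_K}(E+E^{\mathrm T})=\sum E_{ij}\Xi^{ij}$. By (10) and the Cauchy–Schwarz inequality,

$$\frac\tau{48}\le\Bigl|\sum_{i,j}E_{ij}\omega^{ij}\Bigr|^2\le\sum_{i,j}\mathbf 1_{\{|(P_K)_{ij}|\le\alpha\}}|\omega^{ij}|^2.$$

Markov's inequality now gives (8). □

*Remark 3.1:* The bound (8) grows only polynomially in $K$. We shall see that a delay forces an iterate to be stalled with $\alpha$ exponentially small in the length of the delay. Delays can therefore last only logarithmically long, however many saddles have already been passed.

## IV. NIC ALGORITHM CONVERGENCE ANALYSIS

We begin with a gap at an arbitrary position $p$, which need not equal $r$:

$$1\le p<n,\qquad \lambda_{p+1}\le(1-\gamma)\lambda_p,\qquad 0<\gamma\le\tfrac12.\tag{13}$$

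Put $m=\min(p,r)$, $\Sigma=U_pU_p^{\mathrm T}$, and $\rho=1+\gamma/32$. Define $0\le\theta_1\le\cdots\le\theta_r\le\pi/2$ by letting $\cos^2\theta_i$ be the eigenvalues of $W^{\mathrm T}\Sigma W$. Thus $\theta_m$ is the largest principal angle between the ranges of $W$ and $U_p$, and $\theta_i=\pi/2$ for $i>m$. Set

$$z_i=\cot^2\theta_i,\qquad \varphi(z)=\frac{\sqrt z}{1+z},\qquad \beta=\|\Sigma P(I-\Sigma)\|=\max_i\varphi(z_i)\le\tfrac12.$$

The function $\varphi$ increases on $[0,1]$ and satisfies $\varphi(z)=\varphi(1/z)$, with $\varphi(\infty)=0$.

*Lemma 4.1:* Let $0<z<\infty$ and $\varphi(z)\ge2|a|\beta$. If $z_i\ge z$, then $z_i\ge\rho z$ after one step.

*Proof:* Scaling $R$ does not change (1), so assume $\lambda_p=1$. For a vector $x$, write $x_+=\Sigma x$ and $x_-=x-x_+$. Given $w\in\operatorname{range}P$, put

$$s=(R-I)w,\qquad u=w+aPs,\qquad u'=u+bs=BRw.$$

Then $u$ belongs to the old subspace and $u'$ to the new one. Also,

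$$\langle s_+,w_+\rangle\ge0,\qquad t:=-\langle s_-,w_-\rangle\ge\max\{|s_-|^2,\gamma|w_-|^2\}.$$

Expanding the squares and using (2) gives

$$\begin{aligned}|u'_+|^2-|u_+|^2&=b\left[2\langle s_+,w_+\rangle+b|s_+|^2+2a\langle s_+,Ps\rangle\right]\\&\ge b\left[\tfrac34|s_+|^2+2a\langle s_+,Ps_-\rangle\right],\\ |u_-|^2-|u'_-|^2&=b\left[2t-b|s_-|^2-2a\langle s_-,Ps\rangle\right]\\&\ge b\left[\tfrac34t-2a\langle s_+,Ps_-\rangle\right].\end{aligned}$$

Add $z$ times the second inequality to the first. By hypothesis, the cross term satisfies

$$|2a(1-z)\langle s_+,Ps_-\rangle|\le\sqrt z\,|s_+||s_-|\le\tfrac12(|s_+|^2+zt).$$

Therefore

$$|u'_+|^2-z|u'_-|^2\ge|u_+|^2-z|u_-|^2+\tfrac3{16}(|s_+|^2+zt).$$

Moreover, $|u'_-|\le\frac94|w_-|+|a|\beta|s_+|$ and $\sqrt z\,|a|\beta\le\frac12$. Hence

$$z|u'_-|^2\le6(z|w_-|^2+|s_+|^2)\le6\gamma^{-1}(zt+|s_+|^2).$$

It follows that $|u_+|^2\ge z|u_-|^2$ implies $|u'_+|^2\ge\rho z|u'_-|^2$.

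The former inequality holds on an $i$-dimensional subspace of $\operatorname{range}P$. Its preimage under $w\mapsto u$ has dimension at least $i$, and $w\mapsto u'$ is injective. The Courant–Fischer theorem completes the proof. □

*Corollary 4.1:* Suppose $\theta_m(k)\le\pi/4$, or more generally $\cos\theta_m(k)>\sqrt2\sup_l|1-\eta_l|$. Then

$$\tan^2\theta_m(k+l)\le\rho^{-l}\tan^2\theta_m(k),\qquad l\ge0.$$

*Proof:* If $\theta_m\le\pi/4$, then $\varphi(z_m)=\beta$. Otherwise, the hypothesis gives $\varphi(z_m)\ge|a|\ge2|a|\beta$. In either case, apply Lemma 4.1 with $z=z_m$, or with arbitrarily large $z$ if $z_m=\infty$, and iterate. □

For $p=r$, this is an explicit part of the convergence domain. At unit gain, it reduces to the rank condition proposed in [2]. A random start in high dimension generally lies outside it, so we next bound the time needed to enter it.

*Lemma 4.2:* Let $0<\alpha\le\gamma/100$ and $K\ge Cm\gamma^{-1}\log(1/\alpha)$, with $C$ sufficiently large. If none of $P_1,\dots,P_K$ is $(\alpha,\gamma/4)$-stalled, then $\theta_m(K)\le\pi/4$.

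*Proof:* We first show that a projector with $\theta_m>\pi/4$ and $\beta\le\alpha$ is stalled. Here $c:=\cos\theta_m\le\sqrt2\alpha$. Choose unit principal vectors $x\in\operatorname{range}\Sigma$ and $w\in\operatorname{range}P$ with $|Px|=|w_+|=c$.

The matrix $E=xw_-^{\mathrm T}$ is supported on a block where all entries of $P$ have modulus at most $\beta$. Since $|(I-P)w_-|\le c$, the matrix

$$\pi_P(E+E^{\mathrm T})=(I-P)x(Pw_-)^{\mathrm T}+(I-P)w_-(Px)^{\mathrm T}$$

differs from $E$ by at most $3c$ in Frobenius norm. By (13), $q(E)\ge\frac\gamma2(1-c^2)$. Thus

$$q(\pi_P(E+E^{\mathrm T}))\ge\tfrac\gamma2(1-c^2)-7c\ge\gamma/4,$$

as claimed.

Let $\nu_k$ be the number of indices with $z_i(k)\ge1$. By Lemma 4.1 with $z=1$, it is nondecreasing. Consider a run of indices in $[1,K]$ on which it has a fixed value $\nu<m$. Put

$$x_k=z_{\nu+1}(k),\qquad y_k=1/z_\nu(k),\qquad M_k=\max(x_k,y_k),$$

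with $y_k=0$ if $\nu=0$. Then $\beta_k=\varphi(M_k)>\alpha$, so $\alpha^2<M_k\le1$.

Lemma 4.1 applies with both $z=M_k$ and $z=1/M_k$. Within the run, it gives

$$y_{k+1}\le M_k/\rho,\qquad\text{and}\qquad x_{k+1}\ge\rho x_k\ \text{ if }x_k\ge y_k.$$

So $M_k$ decreases by a factor of at least $\rho$ per step while $x_k<y_k$. Once $x_k\ge y_k$, this inequality persists, and $M_k$ increases by a factor of at least $\rho$ per step. The run therefore has length at most $2+4\log(1/\alpha)/\log\rho$. There are at most $m$ such runs, so $\nu_K=m$. □

*Theorem 4.1:* Assume (2) and (13), and let $0<\delta<1$. For an absolute constant $C$, put

$$K=\left\lceil C\,\frac m\gamma\log\frac n{\gamma\delta}\right\rceil.$$

With probability at least $1-\delta$,

$$\tan^2\theta_m(k)\le(1+\gamma/32)^{-(k-K)}\qquad\text{for all }k\ge K.$$

*Proof:* Let $L=\log(n/\gamma\delta)$ and $\alpha=e^{-\Lambda L}$, where $\Lambda\ge5$ is an absolute constant to be chosen. Take $K$ as in Lemma 4.2, so that $K\le C\Lambda mL/\gamma\le C\Lambda e^{2L}$.

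By Theorem 3.1, the probability that one of $P_1,\dots,P_K$ is $(\alpha,\gamma/4)$-stalled is at most

$$Cn^4K^6\alpha/\gamma\le C\Lambda^6e^{(16-\Lambda)L}.$$

For large $\Lambda$, this is at most $e^{-L}\le\delta$. Apply Lemma 4.2 and Corollary 4.1. □

For $p=r$, the principal subspace is thus found almost surely. The matrix $W_k$ itself then converges to a minimizer of $J_{\rm NIC}$. Indeed, $W_{k+1}-W_k$ is a smooth function of $W_k$ and $\eta_k$ that vanishes on the minimizers, so these increments are summable.

We now remove the gap assumption. Let $\mu_1(k)\ge\cdots\ge\mu_r(k)$ be the eigenvalues of $G_k=W_k^{\mathrm T}RW_k$. By interlacing, $\mu_i(k)\le\lambda_i$. Define

$$\Delta_k=\max_{i\le r}\log\frac{\lambda_i}{\mu_i(k)},\qquad d_k=\log\frac{\det G_{k+1}}{\det G_k},\qquad V_k=RW_kG_k^{-1}-W_k.$$

Monotonicity of the $\mu_i$ is familiar from [8]. We include it together with two estimates that are needed below.

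*Lemma 4.3:* Each $\mu_i(k)$ is nondecreasing. If $d_k\le1$, then, for every $\lambda>0$,

$$\|V_k^{\mathrm T}V_k\|\le4d_k,\qquad \|(I+G_{k+1}/\lambda)^{-1}-(I+G_k/\lambda)^{-1}\|\le Cd_k.$$

*Proof:* Drop the index $k$, and scale so that $\lambda=1$. We have $W^{\mathrm T}V=0$ and $\widetilde W=W+bV$. The Schur complement

$$S=R-RWG^{-1}W^{\mathrm T}R=R-(W+V)G(W+V)^{\mathrm T}$$

is positive semidefinite, and $SW=0$. Substitution in (1) gives $G_{k+1}=\Psi(G+A)\Psi$, where

$$\begin{aligned}\Psi&=(I+bV^{\mathrm T}V)(I+b^2V^{\mathrm T}V)^{-1/2},\\ A&=b^2(I+bV^{\mathrm T}V)^{-1}V^{\mathrm T}SV(I+bV^{\mathrm T}V)^{-1}\succeq0.\end{aligned}$$

By (2), $\Psi^2\succeq I+\frac12V^{\mathrm T}V$. Monotonicity follows from Appendix B.

Both terms in $d=\log\det\Psi^2+\log\det(I+G^{-1}A)$ are nonnegative. If $d\le1$, then

$$I\preceq\Psi^2\preceq(1+2d)I,\qquad A\preceq2dG.$$

This proves the bound on $V^{\mathrm T}V$. It also places $\Psi^{-2}+G+A$ between $(1+2d)^{-1}(I+G)$ and $(1+2d)(I+G)$. The remaining bound follows from

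$$(I+G_{k+1})^{-1}=\Psi^{-1}(\Psi^{-2}+G+A)^{-1}\Psi^{-1}.\qquad\square$$

*Lemma 4.4:* There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<g\le1/2$, and suppose that, for some $j$,

$$\sum_{k=s}^{s+2N-1}d_k\le c_0g,\qquad |\log(\mu_i(s)/\lambda_j)|\ge2g\quad\text{for all }i.$$

Then $|P_{s+N}e_j|\le4e^{-gN/2}$.

*Proof:* Take $s=0$, and put $\xi=e^{-g/2}$ and $x_k=W_k^{\mathrm T}e_j$. Row $j$ of (1) gives

$$(I+b_k^2V_k^{\mathrm T}V_k)^{1/2}x_{k+1}=(a_kI+b_k\lambda_jG_k^{-1})x_k.\tag{14}$$

Throughout $[0,2N]$, we have $|\log(\mu_i(k)/\lambda_j)|\ge g$. Let $\Pi_k$ be the spectral projector of $G_k$ for its eigenvalues below $\lambda_j$. On the range of $\Pi_k$, the matrix on the right of (14) has eigenvalues at least $1+3g/4\ge\xi^{-1}$. On the orthogonal complement, its eigenvalues lie in $[-1/4,1-g/2]\subset[-\xi,\xi]$.

The spectrum of $(I+G_k/\lambda_j)^{-1}$ stays at distance at least $g/5$ from $1/2$. Lemma 4.3 and the Davis–Kahan theorem give $\|\Pi_{k+1}-\Pi_k\|\le Cd_k/g$. Thus, with $\kappa_k=Cd_k/g$, (14) implies

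$$\begin{aligned}|(I-\Pi_{k+1})x_{k+1}|&\le\xi|(I-\Pi_k)x_k|+\kappa_k|x_{k+1}|,\\ |\Pi_kx_k|&\le\xi\bigl(|\Pi_{k+1}x_{k+1}|+\kappa_k|x_{k+1}|\bigr).\end{aligned}$$

Choose $c_0$ so that $\sum\kappa_k\le1/4$. Iterate the first inequality forward and the second backward. Since $|x_k|\le1$,

$$|x_k|\le\xi^k+\xi^{2N-k}+\sum_{l=0}^{2N-1}\xi^{|k-l-1|}\kappa_l|x_{l+1}|.$$

The weights $\psi_k=\xi^{\min(k,2N-k)}$ satisfy $\xi^{|k-l|}\psi_l\le\psi_k$. Hence $M=\max_k|x_k|/\psi_k$ satisfies $M\le2+M/4$, and $|x_N|\le4\xi^N$. □

*Theorem 4.2:* Assume (2), let $0<\varepsilon\le1/2$ and $0<\delta<1$, and put $L=\log(n/\varepsilon\delta)$. For an absolute constant $C$, let

$$K=\left\lceil Cr^3L\,(L+1/\varepsilon)\right\rceil.$$

For every $R$, with probability at least $1-\delta$,

$$e^{-\varepsilon}\lambda_i\le\mu_i(k)\le\lambda_i\qquad\text{for all }i\le r\text{ and }k\ge K.$$

In particular, $J_{\rm NIC}(W_k)-\min J_{\rm NIC}\le r\varepsilon/2$.

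*Proof:* We may assume that $\varepsilon$ is a power of $1/2$. Set $g_0=\varepsilon/(6r)$ and $\alpha=e^{-\Lambda L}$. Take $K=\lceil C\Lambda r^3L(L+1/\varepsilon)\rceil$, where $C$ is large and independent of $\Lambda$.

As in Theorem 4.1, a sufficiently large absolute $\Lambda$ ensures that $\alpha\le g_0/100$ and that, with probability at least $1-\delta/2$, none of $P_1,\dots,P_K$ is $(\alpha,g_0/4)$-stalled. By Appendix B, $\Delta_0\le CL$ with probability at least $1-\delta/2$. Assume both events. The rest of the proof is deterministic.

By Lemma 4.2 and Corollary 4.1, there is a time $k_0=O(\Lambda rL/g_0)$ after which $\tan^2\theta_m\le g_0$ for every $p$ satisfying $\lambda_{p+1}\le(1-g_0)\lambda_p$. For every such $p$, the Courant–Fischer theorem gives

$$\mu_{\min(p,r)}(k)\ge e^{-g_0}\lambda_p,\qquad k\ge k_0.\tag{15}$$

Fix $\sigma\in[\varepsilon,1]$. Put $g=\sigma/(6r)$ and $N=\lceil2g^{-1}\log(4/\alpha)\rceil$. We claim that, for $k_0\le s\le K-2N$,

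$$\Delta_s>\sigma\quad\Longrightarrow\quad\sum_{k=s}^{s+2N-1}d_k>c_0g.\tag{16}$$

Choose $i$ with $\log(\lambda_i/\mu_i(s))>\sigma$. The numbers $\log\mu_l(s)$ divide the interval from $\log\mu_i(s)$ to $\log\lambda_i$ into at most $r$ pieces. So it contains an open interval $(t,t+6g)$ that avoids all of them.

Some $\log\lambda_j$ must lie in $[t+2g,t+4g]$. Otherwise, let $p$ count the eigenvalues above $e^{t+4g}$. Then $i\le p<n$ and $\lambda_{p+1}\le e^{-2g}\lambda_p\le(1-g_0)\lambda_p$. By (15), $\mu_i(s)>e^{t+3g}$, a contradiction.

If the conclusion of (16) fails, Lemma 4.4 gives $|P_{s+N}e_j|\le\alpha$. Moreover, $\mu:=\mu_i(s+N)\le e^{-g}\lambda_j$. Choose a unit vector $w\in\operatorname{range}P_{s+N}$ with $w^{\mathrm T}Rw=\mu$, and put $E=e_jw^{\mathrm T}$. By Jensen's inequality,

$$q(E)=\sum_l\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}w_l^2\ge\frac{\lambda_j-\mu}{\lambda_j+\mu}\ge\tanh(g/2).$$

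The matrix $\pi_{P_{s+N}}(E+E^{\mathrm T})=(I-P_{s+N})E$ has Frobenius norm at most one and is within $\alpha$ of $E$. Its $q$-value is therefore at least $\tanh(g/2)-2\alpha\ge g_0/4$. Thus $P_{s+N}$ is stalled, contrary to assumption. This proves (16).

Since $\sum_{k\ge s}d_k\le r\Delta_s$, at most $r\Delta_s/(c_0g)$ consecutive blocks of length $2N$ can begin with $\Delta>\sigma$. Starting at time $s$, the bound $\Delta\le\sigma$ is therefore reached within

$$O(\Lambda r^3L\,\Delta_s/\sigma^2)$$

steps. Apply this successively with $\sigma=1,\frac12,\dots,\varepsilon$. In the first stage $\Delta_s\le CL$, and in every later stage $\Delta_s\le2\sigma$. Including $k_0$, the total is $O(\Lambda r^3L(L+1/\varepsilon))$, so all blocks fit within the chosen horizon. Finally, $\Delta_k$ is nonincreasing. □

*Remark 4.1:* Both theorems extend to positive semidefinite $R$ of rank at least $r$, with $\lambda_p>0$ in Theorem 4.1. Almost surely $G_0$ is invertible, and the formula for $G_{k+1}$ in Lemma 4.3 keeps it invertible. Replace the zero eigenvalues by a positive sequence tending to zero. Each fixed iterate converges to the corresponding iterate for $R$, and the bounds do not change. With probability at least $1-\delta$, the initial point belongs to infinitely many of the successful events, so the conclusions pass to the limit.

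## V. DISCUSSIONS AND CONCLUSIONS

The results give quantitative answers, for the algorithm (1), to the questions of rate and domain raised in [2].

i) A random start reaches the principal subspace in a number of steps that is logarithmic in the dimension and independent of the eigenvalue spread.

ii) The number of outputs need not match the position of the gap. A dominant subspace of dimension $p<r$ is captured in a number of steps proportional to $p$.

iii) The criterion is globally optimized in polynomial time even when there is no gap.

iv) An explicit convergence domain is obtained, which becomes the rank condition at unit gain.

For fixed $r$, Theorem 4.1 is sharp up to its $\log(1/\gamma)$ term. Suppose $R$ has the eigenvalue $1$ with multiplicity $r$, and all other eigenvalues equal $1-\gamma$. The principal planes then decouple. One step multiplies each $\tan\theta_i$ by

$$1-\frac{b\gamma}{a\mu+b}\ge1-\frac54\gamma$$

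for some $\mu\in[1-\gamma,1]$. For large $n$, a typical start has $\tan^2\theta_r$ at least of order $n/r$. Accuracy $\varepsilon$ therefore requires at least of order $\gamma^{-1}\log(n/r\varepsilon^2)$ steps.

The gains above one are useful in their own right. At the principal subspace, the derivative of (3) has eigenvalues $1-\eta+\eta\lambda_i/\lambda_j$, where $j\le r<i$. If $\lambda_{r+1}/\lambda_r=1-\gamma\ge1/2$, the gain $5/4$ gives the asymptotic factor $1-5\gamma/4$, compared with $1-\gamma$ for the power method.

The proofs use both the orthonormalization and the gain restriction (2). They do not cover the recursion of [1] without normalization, nor the limit $\eta\to0$ that gives the flow. The factor $m$ in Theorem 4.1 arises because Lemma 4.2 allows the principal directions to be acquired one at a time, and we expect that it can be removed.

**Conjecture:** For every fixed gain $0<\eta<2$, Theorem 4.1 holds without the factor $m$, with constants depending only on $\eta$.

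## APPENDIX

### A. The Grassmann Manifold

The manifold $\mathcal G$ is compact, has no boundary, and has dimension $r(n-r)$. The Frobenius inner product on $T_P$ defines an orthogonally invariant metric, whose normalized volume is the uniform distribution. For a smooth function $f$ and a smooth vector field $v$, the divergence theorem reads

$$\mathbb E[df(v)]=-\mathbb E[f\operatorname{div}v].$$

The divergence is the trace, on $T_P$, of the ordinary derivative of $v$ followed by projection onto the tangent space.

If $S(t)$ is a smooth curve of invertible matrices with $S(0)=I$, the projector onto $S(t)\operatorname{range}P$ has initial velocity $\pi_P(\dot S(0))$. This follows by differentiating $SW(W^{\mathrm T}S^{\mathrm T}SW)^{-1}W^{\mathrm T}S^{\mathrm T}$.

### B. Matrix Inequalities

For square $S$ and $G\succeq0$, the $i$th eigenvalue of $S^{\mathrm T}GS$ is at least $\sigma_{\min}(S)^2$ times that of $G$ (Ostrowski's theorem [19]).

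Suppose symmetric matrices $A,A'$ have no eigenvalues in a common open interval of length $h$. Then their spectral projectors for the eigenvalues above that interval differ in norm by at most $\|A-A'\|/h$ (the Davis–Kahan theorem [20]).

An $r\times r$ standard Gaussian matrix has $\sigma_{\min}\le t/\sqrt r$ with probability at most $Ct$ [21]. Apply this to the top block of the Gaussian matrix defining $W_0$, and apply Markov's inequality to the squared Frobenius norm of the whole matrix. With probability at least $1-\delta/2$,

$$\sigma_{\min}(U_r^{\mathrm T}W_0)^2\ge\frac{\delta^3}{Cn^3}.$$

Since $R\succeq U_r\operatorname{diag}(\lambda_1,\dots,\lambda_r)U_r^{\mathrm T}$, Ostrowski's theorem then gives $\Delta_0\le\log(Cn^3/\delta^3)$.
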